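# Beyond Regret: Counting the Mistakes of the Certainty Equivalent Heuristic in Online Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang (2025) showed that on gap-free distributions the Certainty Equivalent (CE) heuristic earns nearly the hindsight optimal value, at the same rate for many resources as for the multisecretary problem. We ask whether CE also makes the hindsight optimal decisions.

We determine the minimax number of wrong decisions in their distribution class. With one resource it is of order $\sqrt T$. With two or more it is of order $T^\theta$, where
$$\theta=1-\frac{\nu(2+\beta)}{2(1+\nu)(1+\beta)},$$
and CE attains this order for every inventory. The Hölder exponent $\nu$, which has no effect on the regret rate, can therefore push $\theta$ arbitrarily close to one. For $\beta>0$, $T^\theta$ is also the sharp threshold for the number of decisions that must be reversed afterwards to lower the order of the regret.

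Such behavior is confined to a thin set of inventories. For every bounded distribution with atomless conditional rewards, CE makes at most $u\sqrt T$ expected mistakes, for all $T$ at once, outside a fraction $C_m/u$ of normalized inventories. The constant $C_m$ depends only on the number of resources.

*Key Words:* Certainty Equivalent Heuristic, Online Linear Programming, Mistake Bounds, Recourse, Degeneracy, Hyperplane Arrangements

## 1 Introduction

In online linear programming (OLP), requests for seats, hospital capacity or advertising slots arrive one at a time, and each is accepted or rejected on arrival. A policy is usually judged by its regret, the reward it loses against a planner who sees all requests. Regret says little about *who* is served. That matters to an applicant whom the planner would have admitted, and to a firm that can later correct its allocation through buy-backs and waiting lists.

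The standard policy is the Certainty Equivalent (CE) heuristic, which re-solves the fluid relaxation in each period. Chen and Wang (2025) analyze it for arbitrary bounded consumption and conditional reward distributions without gaps. An interval of length $\ell$ in the support is assumed to have probability between $c_\beta\ell^{1+\beta}$ and $c_\nu\ell^{\nu}$. Up to logarithms, they prove regret $T^{\eta}$ with $\eta=\beta/(2+2\beta)$. This rate involves neither $\nu$ nor the number of resources, and the multisecretary problem is already a worst case. Their theorem suggests the following question.

> *CE collects nearly the hindsight reward. On how many requests does it differ from the hindsight allocation, and can any policy do better?*

We call such a difference a *mistake*.

**Algorithmic contribution.** CE makes $O(T^\theta)$ mistakes, with $\theta=(1+\nu\eta)/(1+\nu)$, and with two resources no policy does better (Theorems 3.1 and 3.2). This exponent exceeds $1/2$ unless $(\beta,\nu)=(0,1)$. General OLP is therefore strictly harder than the multisecretary problem, although their regret rates agree. The difference also appears in the regret once a limited number of decisions may be reversed (Corollary 3.3).

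| Setting | CE | Every policy |
|---|---|---|
| One resource, or a fixed finite set of consumption vectors | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| Gap-free class, $m\ge2$, worst case | $O(T^\theta)$ | $\Omega(T^\theta)$ |
| $(a_1,a_2,r)\sim{\sf Unif}[1,2]^3$, worst inventory | $O(T^{3/4})$ | $\Omega(T^{5/8})$ |
| Any distribution, almost every inventory | $O(\sqrt T)$ | $\Omega(\sqrt T)$ |

*Table 1: Expected numbers of mistakes. Conditional rewards are atomless throughout. The $\Omega(\sqrt T)$ bounds assume that some resource is scarce.*

**Insights on degeneracy.** Chen and Wang single out dual uniqueness as the property that governs the regret of CE. For $O(\sqrt T)$ mistakes, it is neither necessary nor sufficient. Excess mistakes arise when many requests with nearly equal consumption can replace one another. Theorem 4.1 shows that no distribution can arrange this at more than a null set of inventories.

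**Analytical methodology.** For the lower bound, we build instances whose hindsight dual is a median regression with an unstable slope. For Theorem 4.1, we attach to each request the set of inventories at which its fluid decision flips. A count of vertices in a hyperplane arrangement shows that this set is no larger than a hypersurface of bounded area, in a packing sense and uniformly over distributions.

### 1.1 Related Literature

**Analysis of CE.** Lueker (1998), Jasin and Kumar (2012), Li and Ye (2022) and Bray (2024) bound the regret of re-solving under regularity conditions. Jiang, Ma and Zhang (2022), Besbes, Kanoria and Kumar (2024), Chen and Wang (2025) and Zhang (2026) treat degenerate problems. All of these results concern value, but two have consequences for decisions.

First, the dual convergence rates of Li and Ye and of Bray correspond to about $\sqrt T$ mistakes, under non-degeneracy, second-order growth and bounded densities. Second, the theorem of Chen and Wang and inequality (3) below give Theorem 3.1 for finite $\beta$ up to logarithms. We know of no earlier lower bound above $\sqrt T$, and of no counterpart to Theorem 4.1.

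**Decisions and their stability.** The compensated coupling of Vera and Banerjee (2021), which we use, charges a policy for disagreeing with a hindsight solution that is recomputed after each step. Our benchmark is the original hindsight solution. For a fixed constraint matrix, solution stability goes back to Hoffman (1952), whose bound Zhang (2026) applies to finitely many consumption directions. Proposition 4.3 is in this tradition. Hoffman constants are unbounded over general supports, which is the difficulty addressed by Theorem 4.1.

**Learning and geometry.** Molinaro and Ravi (2014) study packing solutions as linear classifiers. Converting excess value into disagreement through a margin condition is standard in classification (Mammen and Tsybakov, 1999). Our vertex count is that of Chazelle and Welzl (1989), applied to balls of unequal radii.

### 1.2 Organization

Section 2 gives the model and Section 3 the minimax results. Section 4 studies the dependence on the inventory. Section 5 proves the upper bound, and Section 6 concludes. The remaining proofs are in the appendices.

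## 2 Problem Formulation

### 2.1 Model

There are $m$ resources with inventory $b\in\mathbb R^m_{\ge0}$. Requests $q_t=(a_t,r_t)$, $t=1,\dots,T$, are i.i.d. from a known distribution $F$. An online policy $\pi$, possibly randomized, chooses $x^\pi_t\in\{0,1\}$ after seeing $q_1,\dots,q_t$, subject to $\sum_ta_tx_t^\pi\le b$.

The hindsight problem is
$$H=\max\Big\{\sum_tr_ty_t:\ \sum_ta_ty_t\le b,\ y\in[0,1]^T\Big\}=\min_{\lambda\ge0}\Big\{b^\top\lambda+\sum_t(r_t-a_t^\top\lambda)^+\Big\}.$$
Let $y$ be its primal solution, which is almost surely unique (Section 2.4), and let $\hat\lambda$ be a dual solution.

**Performance metric.** The expected number of mistakes is
$$M_{b,T}(\pi)=\mathbb E\sum_{t=1}^T|x_t^\pi-y_t|.$$

### 2.2 The Certainty Equivalent Heuristic

Let $\Lambda(d)$ be the set of minimizers over $\lambda\ge0$ of the fluid dual
$$f_d(\lambda)=d^\top\lambda+\mathbb E(r-a^\top\lambda)^+.$$
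In period $t<T$, with remaining inventory $b_{t-1}$, CE sets $d_t=b_{t-1}/(T-t)$. It picks $\tilde\lambda_t\in\Lambda(d_t)$ by any measurable rule based on the past. It accepts if $r_t\ge a_t^\top\tilde\lambda_t$ and $a_t\le b_{t-1}$. Any feasible decision is allowed in period $T$.

### 2.3 Assumptions

The first assumption is in force throughout.

**Assumption 2.1.** $a\in[\underline A,\bar A]^m$ with $\underline A>0$, and $r\in[0,\bar r]$. The conditional distribution of $r$ given $a$ has no atoms.

**Assumption 2.2 (Hölder).** Given $a$, every interval of length $\ell$ contains $r$ with probability at most $c_\nu\ell^\nu$, where $\nu\in(0,1]$.

**Assumption 2.3 (gap-free).** Given $a$, the support of $r$ is an interval $[0,r_a]$. Every subinterval of length $\ell$ has probability at least $c_\beta\ell^{1+\beta}$, where $\beta\ge0$.

Together these form Assumption 2.1 of Chen and Wang. We write $\beta=\infty$ when Assumption 2.3 is dropped. Put
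$$\eta=\frac{\beta}{2(1+\beta)},\qquad \theta=\frac{1+\nu\eta}{1+\nu},$$
with $\eta=1/2$ when $\beta=\infty$.

### 2.4 Notation and basic facts

Let $\|\cdot\|$ be the maximum norm, and define
$$x_\lambda(a,r)=\mathbf 1\{r\ge a^\top\lambda\},\qquad G(\lambda)=\mathbb E[a\,x_\lambda],\qquad\rho(\lambda,\mu)=\mathbb E|x_\lambda-x_\mu|.$$
Capping each coordinate of a price at $\bar r/\underline A$ preserves optimality and, almost surely, decisions. We therefore take $\tilde\lambda_t$ and $\hat\lambda$ in $\Omega=[0,\bar r/\underline A]^m$. If $d>0$, then $\Lambda(d)\subseteq\Omega$.

**Fluid optimality.** Since $\nabla f_d=d-G$, a price $\lambda\ge0$ belongs to $\Lambda(d)$ exactly when
$$s:=d-G(\lambda)\ge0\quad\text{and}\quad s^\top\lambda=0.\tag{1}$$
In that case, for every $\mu\ge0$,
$$f_d(\mu)-f_d(\lambda)=s^\top\mu+\mathbb E\big[|r-a^\top\mu|\,|x_\mu-x_\lambda|\big].\tag{2}$$
Hence any two prices in $\Lambda(d)$ have $\rho=0$ and the same slack $s$.

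**Ties.** Almost surely, for every $\lambda$ with support $I$, the requests with $r_t=a_t^\top\lambda$ have linearly independent restrictions $a_{t,I}$. Indeed, given the consumption vectors, a dependence would force one of finitely many nontrivial linear equations on the rewards. So there are at most $m$ ties. By complementary slackness, $y$ is unique and equals $x_{\hat\lambda}$ off the ties.

**Margins.** Every $z\in[0,1]^T$ with $\sum_t a_tz_t\le b$ satisfies
$$H-\sum_tr_tz_t\ \ge\ \sum_t\big[(r_t-a_t^\top\hat\lambda)^+-(r_t-a_t^\top\hat\lambda)z_t\big]=\sum_t|r_t-a_t^\top\hat\lambda|\,|y_t-z_t|.\tag{3}$$

**Uniform deviations.** Let $\mathcal G$ consist of the indicators of half-spaces, slabs, and symmetric differences of two half-spaces in $\mathbb R^{m+1}$, each possibly multiplied by some $a_i/\bar A$. By standard VC theory (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.14), $\mathcal G$ is a Donsker class and
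$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{j\le n}\big(g(q_j)-\mathbb Eg\big)\Big|\le C_m\sqrt n.\tag{4}$$

Constants $c,C>0$ may change from line to line. A constant written $C_m$ depends only on $m$.

## 3 Main Results

### 3.1 Achievable number of mistakes

**Theorem 3.1.** *Let $\nu\in(0,1]$ and $\beta\in[0,\infty]$. Under Assumptions 2.1–2.3,*
$$M_{b,T}({\sf CE})\le C\,T^\theta\qquad\text{for all } b \text{ and } T,$$
*where $C$ depends only on $m$ and the constants in the assumptions.*

### 3.2 Fundamental lower bound

**Theorem 3.2.** *Let $m\ge2$, $\nu\in(0,1]$ and $\beta\in[0,\infty)$, with $(\beta,\nu)\ne(0,1)$. There is a family of distributions satisfying Assumptions 2.1–2.3 with common constants, and there are a vector $d$ and a constant $c>0$, such that:*

1. *For every large $T$, some member of the family has $M_{dT,T}(\pi)\ge cT^\theta$ for all online policies $\pi$.*
2. *One fixed member has $M_{dT,T}(\pi)\ge cT^\theta/(\log T)^2$ for all large $T$ and all online policies $\pi$.*

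*Each of these instances has a unique fluid dual solution and satisfies strict complementary slackness.*

The excluded case has $\theta=1/2$ and is covered by Proposition 4.2. Letting $\beta$ grow shows that the exponent in Theorem 3.1 is also sharp for $\beta=\infty$.

The exponent can be understood as follows. Let the two resources be a head count and a budget. The hindsight threshold is a line in the (cost, reward) plane, and its slope can fluctuate by $\Delta=T^{-1/(2+2\beta)}$. Place two groups of requests at horizontal distances $\pm h$ from the point about which the line turns.

A swap between the groups moves the budget by only $2h$, so ordinary demand fluctuations accommodate about $\sqrt T/h$ swaps. The Hölder condition allows about $T(h\Delta)^\nu$ requests in the band swept by the line. These two quantities balance at $T^\theta$.

Now suppose that the decision maker may reverse some decisions after seeing all requests, provided the final allocation is feasible. Regret is $\mathbb EH$ minus the expected final reward.

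**Corollary 3.3 (recourse threshold).** *Let $m\ge2$ and $0<\beta<\infty$. Under Assumptions 2.1–2.3, CE followed by $CT^\theta$ expected reversals achieves regret at most $m\bar r$. On the instances of Theorem 3.2(1), every online policy followed by at most $cT^\theta$ expected reversals has regret at least $cT^\eta$.*

Below the threshold, the minimax regret thus has the same exponent as with no recourse. With one resource, $O(\sqrt T)$ reversals always suffice, by Proposition 4.3.

Excess mistakes also occur for very simple distributions. The next one is the two-resource version of Example D.1 of Chen and Wang.

**Proposition 3.4.** *Let $(a_1,a_2,r)\sim{\sf Unif}[1,2]^3$. There are $c_1,c>0$ such that, with $b_1=b_2=\frac32T-2c_1T^{5/8}$, every online policy has $M_{b,T}(\pi)\ge cT^{5/8}$ for all large $T$.*

The proofs for this subsection are in Appendix A.

## 4 Which Inventories Cause Excess Mistakes?

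This section uses only Assumption 2.1. Rewards may have gaps or singular parts, and no modulus of continuity is imposed.

### 4.1 Almost every inventory is benign

**Theorem 4.1.** *Choose units so that $\bar A=1$. For $\vartheta\in[1/2,1)$ and $u>0$, the set*
$$\big\{d\in(0,1]^m:\ M_{dT,T}({\sf CE})>uT^\vartheta\text{ for some }T\big\}$$
*can be covered by countably many cubes whose side lengths $\ell_i$ satisfy*
$$\sum_i\ell_i^{\,m+1-2\vartheta}\le C_m/u.$$
*In particular, outside a set of Lebesgue measure at most $C_m/u$, we have $M_{dT,T}({\sf CE})\le u\sqrt T$ for all $T$.*

It follows that the inventories at which $M_{dT,T}({\sf CE})$ is not $O(T^\vartheta)$ have Hausdorff dimension at most $m+1-2\vartheta$.

Alexandrov's theorem says that fluid *prices* are stable at almost every inventory. Without bounded densities, this does not give a rate for decisions, because a tiny price change can reclassify many requests. The proof in Appendix B never measures the size of a price change.

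**Proposition 4.2.** *If $d>0$ and $d_i<\mathbb Ea_i$ for some $i$, then*
$$\liminf_{T\to\infty}\ \inf_\pi\ M_{dT,T}(\pi)/\sqrt T>0.$$

So for every distribution, CE is order-optimal at almost every inventory at which some resource is scarce. The proof is in Appendix A.3.

### 4.2 When every inventory is benign

**Proposition 4.3.** *Suppose that $m=1$, or that $a$ has finite support. Then $M_{b,T}({\sf CE})\le C\sqrt T$ for all $b$ and $T$, where $C$ depends only on the support of $a$.*

The proof is in Appendix C. The constant must depend on the geometry of the support, since the instances of Theorem 3.2(1) use only four consumption vectors.

Proposition 4.3 covers Proposition 4.6 and Example 4.3 of Chen and Wang, their examples of non-unique duals on which CE fails. On these instances CE makes the optimal order of mistakes. By contrast, the instances of Theorem 3.2 are non-degenerate and have unique duals, yet they force far more.

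## 5 Proof of Theorem 3.1

Let $H_t$ and $y^{(t)}$ be the hindsight value and solution for requests $t,\dots,T$, starting from CE's inventory $b_{t-1}$. Set $H_{T+1}=0$. The loss in period $t$ is
$$L_t=H_t-r_tx_t^{\sf CE}-H_{t+1}\ge0.$$

### 5.1 Mistake decomposition

Put $N_k=\lfloor T/2^k\rfloor$ and $t_k=T-N_k+1$.

**Lemma 5.1.** *For any numbers $\delta_k>0$,*
$$M_{b,T}({\sf CE})\le\sum_{k:\,N_k\ge1}\Big(c_\nu(2\delta_k)^\nu N_k+C_m\sqrt{N_k}+\frac1{\delta_k}\,\mathbb E\sum_{t_k\le t<t_{k+1}}L_t\Big).$$

*Proof.* Let $z^k$ follow CE before period $t_k$ and follow $y^{(t_k)}$ from then on. The sequence $z^0,z^1,\dots$ starts at $y$ and ends at $x^{\sf CE}$.

On periods $t\ge t_k$, the vector $z^{k+1}$ is feasible for the program defining $H_{t_k}$, with optimality gap $\sum_{t_k\le t<t_{k+1}}L_t$. By (3), requests with margin above $\delta_k$ contribute at most this gap divided by $\delta_k$ to $\|z^k-z^{k+1}\|_1$.

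The other requests lie in a slab $|r-a^\top\mu|\le\delta_k$. Assumption 2.2 and (4) bound their expected number by the first two terms. Sum over $k$. ∎

### 5.2 Concentration analysis

The next lemma plays the role of Lemmas 5.1 and 5.2 of Chen and Wang, and it borrows their idea of weighting price errors by acceptance probabilities. We need the bound without logarithms, so we prove it directly.

**Lemma 5.2.** *Let $t<T$ and $N=T-t+1$. If $b_{t-1}\ge\bar A\mathbf 1$, then $\mathbb E[L_t\mid q_1,\dots,q_{t-1}]\le CN^{\eta-1}$.*

*Proof.* Condition on the past and relabel the remaining requests $1,\dots,N$. Write $\lambda=\tilde\lambda_t$ and $x_j=x_\lambda(q_j)$. For $\mu\in\Omega$, put $v=\mu-\lambda$ and
$$D(\mu)=b_{t-1}^\top\mu+\sum_j(r_j-a_j^\top\mu)^+,\qquad\psi_j(\mu)=(r_j-a_j^\top\mu)^+-(r_j-a_j^\top\mu)x_j.$$
Each $\psi_j$ is a convex, 1-Lipschitz function of $a_j^\top v$ that vanishes at $v=0$. Also $0\le\psi_j\le B$, where $B=m\bar A\bar r/\underline A$.

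By duality, forcing the decision $x_j$ on request $j$ lowers the hindsight value by
$$\mathcal L_j=\min_\Omega D-\min_\Omega(D-\psi_j).$$
We have $L_t=\mathcal L_1$, and the $\mathcal L_j$ are exchangeable. It suffices to show that $\mathbb E\sum_j\mathcal L_j\le CN^\eta$.

*Step 1: reduction to one supremum.* Let
$$K=\{\mu\in\Omega:D(\mu)\le\min D+B\},\qquad\Psi=\max_{\mu\in K}\sum_j\psi_j(\mu).$$
Every minimizer of $D-\psi_j$ lies in $K$. Hence $\mathcal L_j\le\max_K\psi_j\le\max_K|r_j-a_j^\top\mu|$.

Let $\bar y$ be the primal solution. If $\bar y_j=x_j$, then $\mathcal L_j=0$. At most $m$ coordinates of $\bar y$ are fractional, and each has $\mathcal L_j\le B$. For $j$ in $J=\{j:\bar y_j=1-x_j\}$,
$$|r_j-a_j^\top\mu|=\psi_j(\mu)+\big[(r_j-a_j^\top\mu)^+-(r_j-a_j^\top\mu)\bar y_j\big].$$
The brackets are nonnegative, and their sum over all $j$ is at most $D(\mu)-\min D$. Therefore $\sum_{j\in J}|r_j-a_j^\top\mu|\le\Psi+B$ on $K$.

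Choose at most $m+1$ points of $K$ spanning a simplex of maximal volume in its affine hull (a barycentric spanner, as in Awerbuch and Kleinberg, 2008). By Cramer's rule, every point of $K$ has barycentric coordinates in $[-1,1]$. So the maximum modulus of an affine function on $K$ is at most the sum of its moduli at these points. This gives
$$\sum_j\mathcal L_j\le(m+1)(\Psi+B)+mB.$$
It remains to prove that $\mathbb E\Psi\le CN^\eta$.

*Step 2: a basic inequality.* Let $S=\sum_j(a_jx_j-G(\lambda))$. By (1), $b_{t-1}=(N-1)(G(\lambda)+s)$ with $s^\top v\ge0$. Hence
$$D(\mu)-D(\lambda)=\Big(b_{t-1}-\sum_ja_jx_j\Big)^{\!\top}v+\sum_j\psi_j(\mu)\ \ge\ \sum_j\psi_j(\mu)-S^\top v-B.$$
Thus $K$ is contained in the convex set
$$K'=\Big\{\mu\in\Omega:\ \sum_j\psi_j(\mu)\le S^\top v+2B\Big\},$$
which contains $\lambda$. Since $v$ is bounded, $\mathbb E\Psi\le C\sqrt N$. This settles $\beta=\infty$.

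*Step 3: growth.* Let $\beta<\infty$. Define
$$g(a)=\mathbb P(r\ge a^\top\lambda\mid a),\qquad\Sigma=\mathbb E[g(a)aa^\top],\qquad\omega=x_\lambda+(1-x_\lambda)g(a)\le1.$$
Fix $a$ with $g(a)>0$, and let $e=a^\top v$, so that $|e|\le B$.

- If $e>0$, then $\psi$ is supported where $\omega=1$, and $\mathbb E[\psi\mid a]\ge\frac e2\min\{g(a),c_\beta(e/2)^{1+\beta}\}$.
- If $e<0$, then $\psi$ is supported where $\omega=g(a)$. Both thresholds lie in $[0,r_a]$, so $\mathbb E[\psi\mid a]\ge c_\beta(|e|/2)^{2+\beta}$.

In both cases $\mathbb E[\omega\psi\mid a]\ge c\,g(a)|e|^{2+\beta}$. By Jensen's inequality,
$$\mathbb E[\omega\psi(\mu)]\ge c\,(v^\top\Sigma v)^{1+\beta/2}.\tag{5}$$

*Step 4: localization.* Let $Q=\Sigma+I/N$ and $\|v\|_Q^2=v^\top Qv$. Write $\|\cdot\|_*$ for the dual norm. Since $\mathbb E[\omega^2\mid a]\le2g(a)$, we have $\mathbb E\|\omega a\|_*^2\le2m$. Also $\|\omega a\|_*^2\le CN$ and $x_\lambda\le\omega$. For independent random signs $\sigma_j$, expanding the fourth powers gives
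$$\mathbb E\|S\|_*^4\le CN^2,\qquad\mathbb E\Big\|\sum_j\sigma_j\omega_ja_j\Big\|_*^4\le CN^2.$$

Let $Z(\delta)$ be the supremum of $|\sum_j(\omega_j\psi_j(\mu)-\mathbb E[\omega\psi(\mu)])|$ over $\mu\in\Omega$ with $\|v\|_Q\le\delta$. Each $\omega_j\psi_j$ is a 1-Lipschitz function of $\omega_ja_j^\top v$ that vanishes at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb EZ(\delta)^4\le(4\delta)^4\,\mathbb E\Big\|\sum_j\sigma_j\omega_ja_j\Big\|_*^4\le C\delta^4N^2.$$

Let $R=\max_{K'}\|v\|_Q$, and take $\delta\ge\delta_0:=C_0N^{-1/(2+2\beta)}$ with $C_0$ large. If $R\ge\delta$, convexity gives a point of $K'$ with $\|v\|_Q=\delta$, and at this point $v^\top\Sigma v\ge\delta^2/2$. By (5) and the definition of $K'$,
$$cN\delta^{2+\beta}\le Z(\delta)+\delta\|S\|_*+2B.$$
For large $C_0$, the left side is at least $4B$. Markov's inequality then yields $\mathbb P(R\ge\delta)\le C(\delta_0/\delta)^4$, so $\mathbb ER^2\le C\delta_0^2$. Finally,
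$$\mathbb E\Psi\le\mathbb E[\|S\|_*R]+2B\le C\sqrt N\delta_0+2B\le CN^\eta.\qquad∎$$

### 5.3 Completing the proof

Once some inventory falls below $\bar A$, the remaining hindsight value is at most $\bar r\bar A/\underline A$. This bounds the sum of all later losses. Also $L_T\le\bar r$. Lemma 5.2 therefore gives
$$\mathbb E\sum_{t_k\le t<t_{k+1}}L_t\le CN_k^\eta.$$
Take $\delta_k^{1+\nu}=N_k^{\eta-1}$ in Lemma 5.1. Since $\theta\ge1/2$, the $k$-th term is at most $CN_k^\theta$. These terms sum to at most $CT^\theta$. ∎

## 6 Concluding Remarks

On gap-free distributions, CE is minimax optimal for decisions. The rate depends on both Hölder exponents and changes between one and two resources. For every fixed distribution, $O(\sqrt T)$ mistakes suffice at almost every inventory.

Several questions remain. The lower bound for a single fixed distribution loses a factor $(\log T)^2$, and the exponent for the uniform cube is only located between $5/8$ and $3/4$. For the second distribution class of Chen and Wang, we have only the bounds with $\beta=\infty$ and those of Section 4. We also do not know whether the dimension bound in Theorem 4.1 is attained.

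## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Theorem 3.2 and Corollary 3.3

It suffices to take $m=2$, since further resources can be made abundant.

**The instances.** For $k\ge0$, set
$$\varepsilon_k=2^{-k},\qquad\Delta_k=\varepsilon_k^{1/(1+\beta)},\qquad\ell_k=(\varepsilon_k\Delta_k)^{1/(1+\nu)},\qquad h_k=\ell_k/\Delta_k.$$
Then $h_k\ell_k^\nu=\varepsilon_k$ and $h_k^{1+\nu}=\varepsilon_k^{1-\nu/(1+\beta)}$. Since $\nu<1+\beta$, the $h_k$ decrease geometrically from $h_0=1$.

Fix probabilities $(w_k)$ with $w_0=1/2$. Draw $k$ from $(w_k)$ and put $\xi=\pm h_k$ with a fair sign. The request is
$$a=(1,\,2+\xi),\qquad r=6+2\xi+z,$$
where $z$ is drawn as follows.

- With probability $\ell_k^\nu/2$, it is uniform on $[-4\ell_k,-\ell_k]\cup[\ell_k,4\ell_k]$. We call this part the *cluster*.
- Otherwise it is $(6-2\xi)U^{1/(1+\beta)}$ or $-(6+2\xi)U^{1/(1+\beta)}$ with equal probability, where $U\sim{\sf Unif}[0,1]$.

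Given $a$, the reward has support $[0,12]$. The second part has weight at least $1/2$ and density comparable to $|z|^\beta$. The cluster gives an interval of length $\ell$ mass at most $\ell_k^\nu\min(1,\ell/\ell_k)\le\ell^\nu$. So Assumptions 2.1–2.3 hold with constants independent of $(w_k)$.

Take $d=(1/2,1)$, and write prices as $\lambda=(2+\alpha-2\gamma,\ 2+\gamma)$. Then $r-a^\top\lambda=z-\alpha-\gamma\xi$, and the hindsight dual objective is
$$3T+\alpha T/2+\sum_t(z_t-\alpha-\gamma\xi_t)^+.\tag{6}$$

For every $\gamma$,
$$\mathbb P(z\ge\gamma\xi)=\tfrac12,\qquad\big|\mathbb E[\xi\mathbf 1\{z\ge\gamma\xi\}]\big|\le2|\gamma|^{1+\beta}.\tag{7}$$
The equality holds because $(\xi,z)$ and $(-\xi,-z)$ have the same law. The expectation vanishes at $\gamma=0$, and the non-cluster part changes it by at most $|\gamma|^{1+\beta}$. Cluster $j$ is reached only if $|\gamma|>\Delta_j$, and it then contributes at most $w_jh_j\ell_j^\nu=w_j\varepsilon_j\le w_j|\gamma|^{1+\beta}$.

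In particular $G(2,2)=d$, so $(2,2)$ is a strictly complementary fluid price. It is unique by (2) and (5), because $\Sigma$ is positive definite there.

Given $T$, choose $k$ with $T^{-1/2}/2<\varepsilon_k\le T^{-1/2}$, and drop the index from $h_k$, $\ell_k$ and $\Delta_k$. For part 1, take $w_k=1/2$. For part 2, take $w_j=1/(2j(j+1))$ for all $j\ge1$. With $p=w_k\ell^\nu/24$, we have
$$pT\asymp w_kT^\theta,\qquad pT\ell\asymp w_kT^\eta,\qquad p\sqrt T\asymp w_k/h\to\infty.\tag{8}$$
For $i=1,2,3$, each set $\{\xi=h,\ i\ell\le\pm z\le(i+1)\ell\}$ has probability at least $p$.

**Two scenarios.** Let $\gamma_\pm=\pm4\Delta$, and define
$$N^\pm=\sum_t\big(\mathbf 1\{z_t\ge\gamma_\pm\xi_t\}-\tfrac12\big),\qquad X^\pm=\sum_t\xi_t\mathbf 1\{z_t\ge\gamma_\pm\xi_t\},$$
$$\mathcal E_+=\{0\le N^+<X^+\},\qquad\mathcal E_-=\{X^-<N^-\le0\}.$$
Let $\mathcal U$ be the event that the empirical frequency of every half-plane in $(\xi,z)$ is within $p/2$ of its probability. By (4) and (8), $\mathbb P(\mathcal U)\to1$.

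Let $(\hat\alpha,\hat\gamma)$ be the coordinates of $\hat\lambda$. The hindsight threshold for $z$ at $\xi=h$ is $\tau=\hat\alpha+\hat\gamma h$.

*Claim.* For large $T$, $\tau\ge3\ell$ on $\mathcal E_+\cap\mathcal U$, and $\tau\le-3\ell$ on $\mathcal E_-\cap\mathcal U$.

For large $T$, the points $(0,\gamma_\pm)$ correspond to nonnegative prices, and $(-N^\pm,-X^\pm)$ are subgradients of (6) at these points. Optimality of $\hat\lambda$ gives
$$\hat\alpha N^\pm+(\hat\gamma-\gamma_\pm)X^\pm\ge0.$$

On $\mathcal E_+$, this says that $\hat\gamma\ge\gamma_+-\hat\alpha N^+/X^+$, where $N^+/X^+\in[0,1)$.

- If $\hat\alpha\ge0$, then $\tau\ge\gamma_+h=4\ell$, since $h\le1$.
- If $\hat\alpha<0$, then $\hat\gamma h\ge4\ell$. Suppose that $\tau<3\ell$. The accepted half-plane $\{z>\hat\alpha+\hat\gamma\xi\}$ then contains the disjoint sets $\{z>\hat\gamma\xi\}$ and $\{\xi=h,\ 3\ell\le z\le4\ell\}$. Its probability is at least $1/2+p$. On $\mathcal U$, more than $T/2$ requests are accepted, which violates the first constraint.

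On $\mathcal E_-$, we have $\hat\gamma\le\gamma_--\hat\alpha N^-/X^-$, where $N^-/X^-\in[0,1)$.

- If $\hat\alpha\le0$, then $\tau\le-4\ell$.
- If $\hat\alpha>0$, then $\hat\gamma h\le-4\ell$. Suppose that $\tau>-3\ell$. The reflected argument shows that on $\mathcal U$ more than $T/2$ requests are rejected. The first constraint is then slack although $\hat\lambda_1=2+\hat\alpha-2\hat\gamma>0$, a contradiction.

This proves the claim.

**Both scenarios remain possible at half time.** Let $\mathcal S=\{\xi=h,\ |z|\le2\ell\}$, which has probability at least $2p$. Let $\mathcal A$ be the event that the first $\lfloor T/2\rfloor$ requests include at least $pT/2$ from $\mathcal S$ and contribute at most $C\sqrt T$ in absolute value to each of $N^\pm$ and $X^\pm$. By (7), the summands have means $O(T^{-1/2})$. Chebyshev's inequality gives $\mathbb P(\mathcal A)\ge1/2$ for large $C$ and $T$.

The summands of $(N^\pm,X^\pm)$ are bounded. Their covariance is $\mathrm{diag}(1/4,\mathbb E\xi^2/2)+o(1)$, with $\mathbb E\xi^2\in[1/2,1]$. Given a first half in $\mathcal A$, each of $\mathcal E_\pm$ asks the centered second-half sum, divided by $\sqrt T$, to fall in a bounded translate of a fixed convex cone with nonempty interior. By the multivariate Berry–Esseen theorem for convex sets, both events have conditional probability at least some $c_0>0$.

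**Conclusion.** Let $W$ count the requests with $|x_t^\pi-y_t|=1$ and $|r_t-a_t^\top\hat\lambda|\ge\ell$. On $\mathcal A$, the policy either accepts or rejects at least $pT/4$ first-half requests from $\mathcal S$. Which case occurs is independent of the second half. By the claim, $W\ge pT/4$ on $\mathcal E_+\cap\mathcal U$ in the first case, and on $\mathcal E_-\cap\mathcal U$ in the second. Hence
$$M_{dT,T}(\pi)\ge\mathbb EW\ge\big(c_0/2-o(1)\big)\,pT/4.$$
Together with (8), this proves Theorem 3.2.

If $K$ decisions are later reversed, (3) bounds the regret from below by $\ell(\mathbb EW-\mathbb EK)$. By (8), this is at least $cT^\eta$ when $w_k=1/2$ and $\mathbb EK\le\mathbb EW/2$. For the upper bound in Corollary 3.3, replace CE's allocation by $\lfloor y\rfloor$. This takes at most $M_{b,T}({\sf CE})+m$ expected reversals and loses at most $m\bar r$. ∎

### A.2 Proof of Proposition 3.4

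Resample the second half of the requests independently, and mark the resulting hindsight quantities with a prime. A policy makes the same first-half decisions on both sequences, so
$$M_{b,T}(\pi)\ge\tfrac12\,\mathbb E\sum_{t\le T/2}|y_t-y_t'|.\tag{9}$$

Put $p=c_1T^{-3/8}$, $u_i=2-a_i$ and $z=r-1$. The price $\hat\lambda\in[0,2]^2$ rejects the set
$$R=\{(u_1,u_2,z)\in[0,1]^3:\ z+\hat\lambda_1u_1+\hat\lambda_2u_2<\sigma\},\qquad\sigma=2\hat\lambda_1+2\hat\lambda_2-1.$$
The excess demands are $E_i=\sum_ta_{it}-b_i=2pT+O_P(\sqrt T)$. We have $\sum_t(1-y_t)a_{it}\ge E_i$, with equality if $\hat\lambda_i>0$. If $E_1>0$, then $\hat\lambda\ne0$. By (4), with probability tending to one,
$$\sum_t(1-y_t)\le3pT,\qquad p/2\le\mathrm{vol}(R)\le3p.$$
Since $\mathrm{vol}(R)\ge\min(\sigma,1)^3/24$, this implies $0<\sigma\le5p^{1/3}$ for large $T$.

Suppose also that $E_1-E_2\ge\sqrt T$. If $\hat\lambda_2>0$, then
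$$\sqrt T\le\sum_t(1-y_t)(u_{2t}-u_{1t})\le3pT\sigma/\hat\lambda_2.$$
So in all cases $\hat\lambda_2\le\epsilon:=15c_1^{4/3}$. Choose $c_1$ so that $864\epsilon\le1/4$. Since $\sigma>0$, we get $\hat\lambda_1\ge1/4$, and therefore $\mathrm{vol}(R\cap\{u_2\le u_1\})\le16\sigma^3$.

For large $T$, the set $R$ contains the box $z<\sigma/3$, $u_1<\sigma/6$, $u_2<\sigma/(3\epsilon)$, whose volume is $\sigma^3/(54\epsilon)$. Hence at most a quarter of $R$ lies in $\{u_2\le u_1\}$.

Symmetrically, if $E_2'-E_1'\ge\sqrt T$, at most a quarter of $R'$ lies in $\{u_1\le u_2\}$. By the central limit theorem, the two events occur together with probability bounded away from zero. In that case
$$\mathrm{vol}(R\triangle R')\ge\tfrac12\big(\mathrm{vol}(R)+\mathrm{vol}(R')\big)\ge p/2.$$
Now (4) and (9) give $M_{b,T}(\pi)\ge cpT-C\sqrt T$. ∎

### A.3 Proof of Proposition 4.2

Fix $\lambda^\star\in\Lambda(d)$ and use the coupling in (9). By the uniform law of large numbers on $\Omega$, $\mathrm{dist}(\hat\lambda,\Lambda(d))\to0$ in probability. The function $\rho(\cdot,\lambda^\star)$ is continuous and vanishes on $\Lambda(d)$. Hence $\rho(\hat\lambda,\lambda^\star)\to0$ in probability.

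Let $V_1,V_2$ be the consumption of $y$ in the two halves. Let $Z_1,Z_2$ be the sums of $a_tx_{\lambda^\star}(q_t)-G(\lambda^\star)$ over the two halves. Asymptotic equicontinuity of the Donsker class $\mathcal G$ gives
$$V_j=\tfrac T2G(\hat\lambda)+Z_j+o_P(\sqrt T).$$
The same holds with primes, and $Z_1'=Z_1$. Therefore
$$(V_1+V_2)-(V_1'+V_2')=2(V_1-V_1')+Z_2-Z_2'+o_P(\sqrt T).$$
With probability tending to one, not all requests fit, so $y'$ exhausts some resource $i$. In that coordinate the left side is nonpositive. Thus
$$\bar A\sum_{t\le T/2}|y_t-y_t'|\ \ge\ \tfrac12\min_i(Z_2-Z_2')_i-o_P(\sqrt T).$$

The hypotheses and (1) imply $0<\mathbb Ex_{\lambda^\star}<1$. So $ax_{\lambda^\star}-G(\lambda^\star)$ takes the value $-G(\lambda^\star)$ with positive probability. The range of its covariance therefore contains the strictly positive vector $G(\lambda^\star)$. By the central limit theorem, $\min_i(Z_2-Z_2')_i>\sqrt T$ with probability bounded away from zero. Apply (9). ∎

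## Appendix B. Proof of Theorem 4.1

Recall that $\bar A=1$. For $w\in\mathbb R^m$, write $w=w^+-w^-$ and define the normal map (Robinson, 1992)
$$\Phi(w)=G(w^+)+w^-.$$
By (1), $\Phi(w)=d$ exactly when $w^+\in\Lambda(d)$ and $w^-$ is the corresponding slack.

For a request $q=(a,r)$ with $r>0$, define its *wall*
$$\mathcal W_q=\Phi\big(\{w:a^\top w^+=r\}\big)\ \cup\ \Phi\big(\{w:w_i=0\text{ for some }i\}\big)\ \cup\ \partial\mathbb R^m_{\ge0}.$$
It consists of the inventories at which $q$ is tied, strict complementarity fails, or a resource is empty. Let $\delta_q(d)=\mathrm{dist}(d,\mathcal W_q)$.

### B.1 Walls are small

**Lemma B.1.** *Let $p_1,\dots,p_J\in\mathbb R^k$ and $\epsilon_1,\dots,\epsilon_J\in(0,1]$. Let $\phi$ be a random affine function that is almost surely nonzero at each $p_i$. Suppose that*
$$\mathbb P\big(\phi(p_i)\phi(p_j)<0\big)\ge\epsilon_i+\epsilon_j\qquad(i\ne j).$$
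*Then $\sum_i\epsilon_i^k\le(4k)^k$, with $0^0=1$.*

*Proof.* If $k=0$, there is at most one point. Let $k\ge1$ and let $n$ be large. By the law of large numbers, there are $n$ affine functions, nonzero at all the points, of which more than $n(\epsilon_i+\epsilon_j)/2$ separate each pair $p_i,p_j$. Perturb them so that their zero sets are hyperplanes in general position, without changing these signs.

Put $n_i=\lfloor n\epsilon_i/(4k)\rfloor$. Walk from $p_i$ along a generic line, in a direction that meets at least half of the hyperplanes, and stop at any one of the first $n_i$. Repeat inside that hyperplane with the remaining ones, and continue for $k$ steps in all.

This produces $n_i^k$ ordered $k$-tuples of hyperplanes, and hence at least $n_i^k/k!$ vertices. Each is joined to $p_i$ by a path meeting at most $kn_i\le n\epsilon_i/4$ hyperplanes. No vertex is reached from both $p_i$ and $p_j$, since the joined paths would have to meet every hyperplane separating them. Thus $\sum_in_i^k/k!\le\binom nk$. Let $n\to\infty$. ∎

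**Lemma B.2.** *Suppose that points $d^i\in\mathcal W_q\cap[0,2]^m$ and radii $\epsilon_i\in(0,1]$ satisfy $\|d^i-d^j\|\ge\epsilon_i+\epsilon_j$ for $i\neq j$. Then $\sum_i\epsilon_i^{m-1}\le C_m$.*

*Proof.* It suffices to treat finitely many points. For those on $\partial\mathbb R^m_{\ge0}$, compare $(m-1)$-dimensional volumes.

Write each remaining point as $d^i=\Phi(w^i)$, with $w^i$ as in the definition of the wall. On a closed orthant $\{w_I\ge0,\ w_{I^c}\le0\}$, we have $a^\top w^+=a_I^\top w_I$. After splitting into at most $2^m(m+1)$ groups, we may therefore assume that all $w^i$ lie in one such orthant and in one affine hyperplane.

Choose $\phi$ uniformly among the $m+1$ affine functions
$$r'-(a'_I)^\top w_I,\qquad w_1+U,\quad\dots,\quad w_m+U,$$
where $(a',r')\sim F$ and $U\sim{\sf Unif}[0,2]$. It is almost surely nonzero at any fixed point. For two of our points $w,w'$, the negative parts have entries at most $2$, so
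$$\|\Phi(w)-\Phi(w')\|\le\rho(w^+,w'^+)+\|w^--w'^-\|_1\le2(m+1)\,\mathbb P\big(\phi(w)\phi(w')<0\big).$$
Apply Lemma B.1 inside the hyperplane, with $k=m-1$ and radii $\epsilon_i/(2m+2)$. ∎

### B.2 Mistakes occur only near a wall

**Lemma B.3.** *On $\Gamma=\{w:\|\Phi(w)-d\|<\delta_q(d)\}$, each of the functions $w_1,\dots,w_m$ and $r-a^\top w^+$ has a constant nonzero sign.*

*Proof.* These functions are continuous, and by the definition of the wall they do not vanish on $\Gamma$. It suffices to show that $\Gamma$ is connected.

The continuous map $\Phi$ sends $\Gamma$ onto an open cube in the positive orthant. It is proper there, because $w^+\in\Omega$ and $w^-\le\Phi(w)$, and so it is a closed map. Its fibers are convex, because $\Lambda(d')$ is convex and the slack is constant on it. A closed continuous surjection with connected fibers onto a connected set has a connected domain. ∎

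**Lemma B.4.** *Let $d\in(0,1]^m$, $b=dT$ and $n=T-t\ge1$. There is a random variable $Z_t$, independent of $q_t$, such that*
$$\mathbb EZ_t\le C_m/\sqrt n,\qquad|x_t^{\sf CE}-y_t|\le\mathbf 1\{\delta_{q_t}(d)\le Z_t\}\quad\text{a.s.}$$

*Proof.* The vectors $\zeta_j=G(\tilde\lambda_j)-a_jx_{\tilde\lambda_j}(q_j)$ are bounded martingale differences. Define
$$e_j=\frac d{T-1}+\sum_{i<j}\frac{\zeta_i}{T-i-1},\qquad E=\sup_\mu\Big\|\frac1T\sum_{j\ne t}\big(a_jx_\mu(q_j)-G(\mu)\big)\Big\|,$$
$$Z_t=E+\max_{j\le t}\|e_j\|+\frac{m+1}n.$$
This variable does not involve $q_t$. Its mean is at most $C_m/\sqrt n$, by (4) and Doob's inequality.

Suppose that $Z_t<\delta_{q_t}(d)$. Let $\Gamma$ be as in Lemma B.3 for $q=q_t$. We show that both $y_t$ and $x_t^{\sf CE}$ are determined by the sign of $r_t-a_t^\top w^+$ at some point of $\Gamma$. They then coincide.

*Hindsight.* The slack $\hat s=d-T^{-1}\sum_ja_jy_j$ is nonnegative and complementary to $\hat\lambda$. For $\hat w=\hat\lambda-\hat s$, the bound on ties gives
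$$\|\Phi(\hat w)-d\|=\Big\|G(\hat\lambda)-\frac1T\sum_ja_jy_j\Big\|\le E+\frac{m+1}T.$$
So $\hat w\in\Gamma$.

*CE.* Let $I$ be the set of coordinates that are positive on $\Gamma$, and put $s_j=d_j-G(\tilde\lambda_j)$. Whenever the feasibility check does not intervene in period $j$,
$$d_{j+1}=d_j+\frac{s_j+\zeta_j}{T-j-1}.\tag{10}$$
We show by induction on $j\le t$ that $d_j=d+e_j+Y_j$, where $Y_j\ge0$ vanishes on $I$. This holds for $j=1$ with $Y_1=0$.

Suppose it holds for $j$. By Lemma B.3, every price in $\Lambda(d+e_j)$ has support exactly $I$. Adding $Y_j^\top\lambda\ge0$ to the objective leaves its value at these minimizers unchanged, so $\Lambda(d_j)=\Lambda(d+e_j)$. Hence $\tilde\lambda_j=w^+$ for some $w\in\Gamma$, and $s_j$ vanishes on $I$.

Moreover, $\min_id_i\ge\delta_{q_t}(d)>\|e_j\|+1/n$. So $b_{j-1}=(T-j)d_j\ge\mathbf 1$, and the feasibility check does not intervene. For $j<t$, (10) completes the induction step. For $j=t$, these facts give the required description of $x_t^{\sf CE}$. ∎

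### B.3 A maximal inequality

Let $\alpha=2-2\vartheta\in(0,1]$, and define
$$\mathcal K(d)=\sup_{0<\epsilon\le1}\epsilon^{-\alpha}\,\mathbb P_{q\sim F}\big(\delta_q(d)<\epsilon\big).$$
By Lemma B.4 and Jensen's inequality,
$$M_{dT,T}({\sf CE})\le1+\max\{\mathcal K(d),1\}\sum_{t<T}(\mathbb EZ_t)^\alpha\le C_m\max\{\mathcal K(d),1\}\,T^\vartheta.$$
For $u\le C_m$ the theorem is trivial. It therefore suffices to cover $\{d\in(0,1]^m:\mathcal K(d)>u\}$ as claimed.

Each $d$ in this set has a radius $\epsilon\le1$ with $\mathbb P(\delta_q(d)<\epsilon)>u\epsilon^\alpha$. By the Vitali covering lemma, there are countably many such pairs $(d^i,\epsilon_i)$ for which the cubes of center $d^i$ and radius $2\epsilon_i$ are disjoint and their fivefold dilates cover the set.

Fix $q$. For each $i$ with $\delta_q(d^i)<\epsilon_i$, pick a point of $\mathcal W_q$ within $\epsilon_i$ of $d^i$. These points satisfy the hypothesis of Lemma B.2, so
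$$\sum_i\epsilon_i^{m-1}\mathbf 1\{\delta_q(d^i)<\epsilon_i\}\le C_m.$$
Taking the expectation over $q$ gives $u\sum_i\epsilon_i^{m-1+\alpha}\le C_m$. Since $m-1+\alpha=m+1-2\vartheta$, the theorem follows. ∎

## Appendix C. Proof of Proposition 4.3

**Step 1: Lipschitz decisions.** We claim that there is a constant $\kappa$, depending only on the support of $a$, such that
$$\rho(\lambda,\lambda')\le\kappa\|d-d'\|\qquad\text{for }\lambda\in\Lambda(d),\ \lambda'\in\Lambda(d').\tag{11}$$
For $m=1$, acceptance sets are nested and $G(\lambda)=\min(d,\mathbb Ea)$. So $\kappa=1/\underline A$ works.

Now let the support consist of the columns $a^j$ of a matrix $A$. Put $z_j=\mathbb P(a=a^j,\ r\ge a^\top\lambda)$, so that $Az+s=d$ and $\rho(\lambda,\lambda')=\|z'-z\|_1$. The vector $u=(z'-z,\,s'-s)$ solves $[A\ I]u=d'-d$.

The solutions of this system whose nonzero entries have the same signs as those of $u$ form a pointed polyhedron. Hence $u=u^1+u^0$, where $u^1$ is a convex combination of basic solutions and $u^0$ is a kernel vector obeying the same sign restrictions. Basic solutions have 1-norm at most $\kappa\|d'-d\|$, with $\kappa$ determined by $A$.

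Let $v=\lambda'-\lambda$. We have $(z_j'-z_j)\,v^\top a^j<0$ whenever $z_j'\ne z_j$, and $(s_i'-s_i)v_i\le0$ by (1). Every term of $v^\top[A\ I]u^0=0$ is therefore nonpositive. This forces the $z$-part of $u^0$ to vanish, and (11) follows.

**Step 2: CE stays close to its first rule.** Assume $T\ge2$. Consider the variant of CE that omits the feasibility check and uses a price in $\Lambda(d_t^+)$. It agrees with CE until some inventory falls below $\bar A$. After that, each accepts at most $\bar A/\underline A+1$ requests. So it suffices to study the variant.

The variant obeys (10) with $s_j=s(d_j)$, where $s(d)=d-G(\lambda)$ for $\lambda\in\Lambda(d^+)$. By (11), this function is Lipschitz with constant $1+\kappa\bar A$.

Run (10) without noise from a period $t_0$. By (1), the resulting path moves along the ray from $d_{t_0}$ in the direction $s(d_{t_0})$, and $\tilde\lambda_{t_0}$ remains optimal on it. If $t_0\le t<T$ and $T-t_0\le2(T-t)$, the step sizes between $t_0$ and $t$ sum to at most one. The inequalities of Gronwall and Doob, followed by (11), give
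$$\mathbb E\rho(\tilde\lambda_t,\tilde\lambda_{t_0})\le C/\sqrt{T-t}.$$
Chaining over doubling horizons yields $\mathbb E\rho(\tilde\lambda_t,\tilde\lambda_1)\le C/\sqrt{T-t}$. Hence
$$\mathbb E\sum_t|x_t^{\sf CE}-x_{\tilde\lambda_1}(q_t)|\le C\sqrt T.$$

**Step 3: so does the hindsight solution.** By (1), $\hat\lambda\in\Lambda(\hat d)$ for
$$\hat d=G(\hat\lambda)+\frac{b-\sum_ta_ty_t}{T-1}.$$
By (4), $\mathbb E\|\hat d-d_1\|\le C/\sqrt T$. Then (11), (4) and the bound on ties give $\mathbb E\sum_t|y_t-x_{\tilde\lambda_1}(q_t)|\le C\sqrt T$. The triangle inequality completes the proof. ∎
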